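# One Dither Frequency Suffices for Newton Extremum Seeking on All Strictly Convex Scalar Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability theorems for extremum seeking require a dither that is fast enough, and the meaning of "fast enough" depends on the unknown map. We ask how much of this dependence is real when the map is scalar and strictly convex. For the gradient algorithm, a fast dither serves only to prevent escape to infinity. At every gain and frequency there is at most one periodic solution, and it is exponentially stable whenever it exists.

For Newton-based extremum seeking control (NESC), the dependence can be removed. Given the gains, a bound on the initial error measured in dither amplitudes, and a normalized initial filter state, one frequency works for every strictly convex map with minimum value zero, however flat, steep or asymmetric. The residual error, and the exponential rate after a warm-up of the Riccati filter, are also uniform over these maps. Subtracting the smallest output seen so far extends the result to arbitrary unknown minimum values. This holds although the average system does not approximate the NESC uniformly: on $\theta^p$, it mispredicts the inverse Hessian estimate by a factor exponential in $p$.

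## I. Introduction

Extremum seeking control (ESC) minimizes an unknown map $J$ by perturbing its input and demodulating its output. Gradient-based ESC (GESC) was shown to be locally stable in [2] and semiglobally practically stable in [3]. The NESC of [4] adds a Riccati filter so that the convergence rate does not depend on the unknown Hessian. McNamee, Krstić and Nili Ahmadabadi [1] observed that, on a strictly convex scalar map, the averaged Hessian estimate is positive even where $J''=0$. They deduced that the NESC is semiglobally practically stable on each such map that has a minimizer.

These results, like the later framework in [5], rely on averaging. They hold above a frequency threshold that depends on $J$. The unknown map, which the NESC was designed to remove from the tuning, therefore returns through the choice of frequency. A poor choice can cause finite escape of the Riccati filter [5].

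Several works examine this threshold for the GESC. The time-delay approach [6], [7] computes it from known bounds on the map and its derivatives. Uniformity in the amplitudes of the dither and the cost is studied in [8] through the average system. Karafyllis and Krstić [9] avoid the averaging theorem, show that bounded solutions of the scalar GESC approach periodic ones, and obtain an attracting periodic solution for sufficiently small gain. For dynamic plants, several periodic solutions can coexist [10]. We know of no earlier result that gives uniqueness and stability for the classical GESC at every tuning, or one NESC frequency for a class of maps with no bounds on their derivatives.

*Main Contribution:* We prove that the parameter estimate of the scalar NESC converges practically and exponentially with a frequency threshold, rate and residual that do not depend on the shape or scale of the strictly convex map (Theorem 2). We also show that the periodic solution of the GESC is unique and stable without any separation of time scales (Theorem 1).

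## II. Convexity Removes Time-Scale Separation in Gradient ESC

For $k,a,\omega>0$, the GESC is
$$\dot{\hat\theta}=-kM(t)y,\qquad y=J(\hat\theta+a\sin\omega t),\qquad M(t)=\tfrac2a\sin\omega t .$$
Let $\theta^*$ minimize $J$. With $\tau=\omega t$ and $x=(\hat\theta-\theta^*)/a+\sin\tau$, the system becomes
$$x'=\cos\tau-\Phi(x)\sin\tau,\qquad \Phi(x)=\frac{2k}{a^2\omega}J(\theta^*+ax).\tag{1}$$
Define $L_\pm=\int_0^\infty(1+\Phi(\pm u)^2)^{-1/2}du$. "Periodic" will mean periodic with the period of the dither.

**Theorem 1 (The GESC at every tuning).** *Let $J$ be continuously differentiable and strictly convex, with a minimizer. The following hold for all $k,a,\omega>0$.*

1. *There is at most one periodic solution. If it exists, it is locally exponentially stable, its input crosses $\theta^*$, and it attracts every solution that survives one dither period.*
2. *It exists if $\min\{L_+,L_-\}>\pi$. When $J\ge0$, it exists only if $L_++L_->2-\sqrt2$.*
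3. *If $\int d\theta/J(\theta)$ diverges at both $+\infty$ and $-\infty$, it exists and is globally asymptotically stable. Otherwise some solutions escape in finite time.*

The proof compares $x(\tau)$ with $x(-\tau)$, a device familiar from Abel equations with symmetric coefficients [11], [12].

*Proof.* 1) Let $x$ be periodic and put $D(\tau)=x(\tau)-x(-\tau)$. By (1), $D'=2\cos\tau-\psi(\tau)D$ for a continuous function $\psi$. Thus $D\exp\int_0^\tau\psi$ increases strictly on $[0,\pi/2]$ and decreases strictly on $[\pi/2,\pi]$. It vanishes at $0$ and $\pi$, so $D>0$ on $(0,\pi)$. By strict convexity, the Floquet multiplier satisfies
$$\exp\Big(-\int_0^\pi\big[\Phi'(x(\tau))-\Phi'(x(-\tau))\big]\sin\tau\,d\tau\Big)<1 .\tag{2}$$

At any phase, the period map is increasing and $C^1$ on its domain, which is an open interval. By (2), its derivative is below one at every fixed point, so there is at most one fixed point. If there is one, every other point of the domain is mapped strictly between itself and that point. Its iterates therefore remain in the domain and converge to the fixed point.

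Periodicity also gives $\int_0^\pi[\Phi(x(\tau))-\Phi(x(-\tau))]\sin\tau\,d\tau=0$. Since $D>0$, $\Phi$ is not strictly monotone on the range of $x$. Hence $x$ takes both signs.

2) Replace $\Phi$ by $s\Phi$, and consider the set of $s\in(0,1]$ for which a periodic solution exists. As $s\to0$, the displacement over one period from $x(0)=\xi$ is
$$-s\int_0^{2\pi}\Phi(\xi+\sin\tau)\sin\tau\,d\tau+o(s).$$
This has opposite signs at $\xi=\pm1$, so the set is nonempty. It is open by (2) and the implicit function theorem.

Each of these periodic solutions satisfies $|x'|\le(1+\Phi(x)^2)^{1/2}$ and has a zero within $\pi$ of any given time. If $L_\pm>\pi$, they all stay in one compact interval, and the set is closed by the Arzelà–Ascoli theorem. It therefore contains $s=1$.

If $J\ge0$, then $-x'\ge\min\{|\cos\tau|,\sin\tau\}(1+\Phi(x)^2)^{1/2}$ on $[\pi/2,\pi]$. Integration gives the necessary condition.

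3) Divergence at both ends means that $L_\pm=\infty$. Then no solution escapes, and parts 1) and 2) apply. If the integral converges at $+\infty$, large solutions escape because $x'\ge\Phi(x)/2$ on $[-\pi/2,-\pi/6]$. The other end is symmetric. ∎

On $J=\sqrt{1+\theta^2}$, for example, every tuning is globally stable. On $J=H\theta^2/2$, we have $L_\pm\approx1.854\sqrt{\omega/(kH)}$. The periodic solution then exists for $\omega\ge2.9kH$ and does not exist for $\omega\le0.024kH$. No single frequency serves the GESC on all maps.

## III. Newton ESC and Its Normalized Form

With $\omega_l>0$ and $N(t)=-\frac8{a^2}\cos2\omega t$, consider
$$\dot{\hat\theta}=-k\hat\Gamma M(t)(y-y_0),\qquad \dot{\hat\Gamma}=\omega_l\hat\Gamma\big(1-\hat\Gamma N(t)(y-y_0)\big).\tag{3}$$
The states are held at their initial values $(\hat\theta_0,\hat\Gamma_0)$ before the initial time $t_0$. We treat two choices of $y_0$.

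- The *standard* NESC of [1], [4] has $y_0=0$.
- The *baseline-corrected* NESC has $y_0(t)=\min\{y(s):t_0-2\pi/\omega\le s\le t\}$.

Comparing the output with a stored extreme value goes back to peak-holding optimizers [13]. The running minimum is 1-Lipschitz in the supremum norm, so Picard iteration gives unique maximal solutions in both cases.

Write $J^*=J(\theta^*)$, $\varepsilon=1/\omega$, $\tau=\omega t$ and $\Gamma=\hat\Gamma$, and set
$$z=\frac{\hat\theta-\theta^*}{a},\quad x=z+\sin\tau,\quad F(x)=\frac{J(\theta^*+ax)-J^*}{a^2},\quad b=\frac{J^*-y_0}{a^2}.$$
In terms of $w=\Gamma F(x)\ge0$ and $v=w+\Gamma b$, system (3) reads
$$z'=-2k\varepsilon\,v\sin\tau,\qquad(\ln\Gamma)'=\omega_l\varepsilon\,(1+8v\cos2\tau).\tag{4}$$
For both algorithms, $|b|$ is nonincreasing. The form of (4) is preserved by $(\tau,z,F(\cdot))\mapsto(\tau+\pi,-z,F(-\,\cdot))$, and "by symmetry" will refer to this substitution.

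## IV. Problem Formulation and Assumptions

We use the assumptions of [1], with one derivative fewer.

**Assumption 1.** The map $J:\mathbb R\to\mathbb R$ is continuously differentiable.

**Assumption 2.** The map $J$ is strictly convex and attains its minimum at $\theta^*$.

Let $\theta_*\in(\theta^*-a,\theta^*+a)$ be the unique zero of the averaged gradient estimate (see [1] or Lemma 8). Let $\bar y$ be the mean of $J(\hat\theta_0+a\sin s)$ over one period. Define the *depth* $\Delta>0$ by requiring that the interval $\{J\le J^*+\Delta\}$ have length $a$. For a quadratic map, $\Delta=Ha^2/8$. Write $r_+=\max\{r,0\}$.

**Theorem 2 (One frequency for all maps).** *For all $k,\omega_l>0$ and $R\ge1$, there are $\omega^*,\lambda,C>0$, depending only on $(k,\omega_l,R)$, with the following property. Let $J$ satisfy Assumptions 1–2, let $a>0$, $\omega\ge\omega^*$ and $t_0\in\mathbb R$, and suppose that*
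$$|\hat\theta_0-\theta^*|\le Ra,\qquad 0<\hat\Gamma_0(\bar y-J^*)\le Ra^2.\tag{5}$$
*For the standard NESC, suppose also that $|J^*|\le R\Delta$. Then the solution of (3) exists for all $t\ge t_0$, $\hat\Gamma$ stays bounded away from zero, $\hat\Gamma\le Ca^2/\Delta$, and*
$$|\hat\theta(t)-\theta_*|\le C|\hat\theta_0-\theta_*|\,e^{-\lambda(t-t_0-T_0)_+}+\frac{Ca}{\omega},\qquad T_0=\frac1{\omega_l}\Big(\ln\frac{a^2}{\hat\Gamma_0\Delta}\Big)_+.\tag{6}$$

The map enters the constants of (6) only through the warm-up time $T_0$. Appendix I shows that a warm-up of this order can occur, and that the standard NESC needs a restriction on $J^*$.

The second condition in (5) can be met from measurements. If $J\ge0$, take $\hat\Gamma_0=a^2/\bar y$. For the baseline-corrected NESC, take
$$\hat\Gamma_0=\frac{a^2}{\bar y-y_0(t_0)}.$$
To check this choice, let $z_0$ be the initial value of $z$. If $|z_0|\le1$, then $y_0(t_0)=J^*$. If $1<z_0\le R$, convexity and Jensen's inequality give
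$$F(z_0-1)\le(1-1/R)F(z_0)\le(1-1/R)(\bar y-J^*)/a^2,$$
so $\bar y-y_0(t_0)\ge(\bar y-J^*)/R$. Negative $z_0$ is symmetric. The baseline-corrected NESC thus needs no quantitative knowledge of the map beyond a bound on the distance to its minimizer.

## V. Motivating Example

Consider the standard NESC with $a=1$ on
$$J(\theta)=\theta^p,\qquad p=2,4,6,\dots$$
Here $\theta_*=0$ and $J^*=0$, so Theorem 2 covers every $p$ at one frequency. The averaged Hessian estimate at the origin is
$$\overline H(0)=\frac{8p}{p+2}\binom{p}{p/2}2^{-p}\ge\frac1{\sqrt p}.$$
The average system of [1] therefore predicts that $\hat\Gamma$ settles at $1/\overline H(0)\le\sqrt p$. The actual filter behaves quite differently.

**Proposition 3.** *Fix $k,\omega_l,R$. For all sufficiently large $\omega$, independently of $p$, every solution of this example that satisfies (5) obeys*
$$\limsup_{t\to\infty}\hat\Gamma(t)\ge10^{-3}\,e^{kp/(12\omega)}.$$

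The proof is in Appendix I. For large $p$, the map acts as two walls, and the feedback pushes $\hat\theta$ back each time the input meets one. The input sweeps an interval shorter than the average system assumes by an amount of order $k/\omega$, which changes the measured output exponentially in $p$. Theorem 2 therefore cannot be proved by showing that the NESC stays uniformly close to its average.

## VI. Main Results

Below, $C$ and $c$ denote positive constants that depend only on $(k,\omega_l,R)$ and may change from line to line. The oscillation of a function is its maximum minus its minimum. Put
$$\tau_0=\omega t_0,\quad\tau_1=\tau_0+2\pi,\quad\rho=R+1,\quad d=\Delta/a^2,\quad z_*=(\theta_*-\theta^*)/a.$$

Split $F$ into its nondecreasing part $F_+(x)=F(\max\{x,0\})$ and its nonincreasing part $F_-(x)=F(\min\{x,0\})$, and let $w_\pm=\Gamma F_\pm(x)$. As in [6], [7], we integrate over a sliding window $I_\tau=[\tau-2\pi,\tau]$:
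$$W_\pm(\tau)=\int_{I_\tau}w_\pm\,ds,\qquad W=W_++W_-,\qquad Q(\tau)=\int_{I_\tau}v\sin s\,ds .$$
By (4), for $\tau\ge\tau_1$,
$$z(\tau)-z(\tau-2\pi)=-2k\varepsilon Q(\tau).\tag{7}$$
For a frozen estimate $m$, define
$$A_\pm(m)=\int_0^{2\pi}F_\pm(m+\sin s)\,ds,\qquad g_\pm(m)=\pm\int_0^{2\pi}F_\pm(m+\sin s)\sin s\,ds,$$
and let $A=A_++A_-$ and $g=g_+-g_-$. The averaged gradient estimate is $ag/\pi$.

### A. Derivative Estimates Over One Period

We first need a form of the Hessian positivity in [1] that is uniform in the map and survives small motions of the states. The Hessian estimate alone is not enough, because it is almost zero where the map is almost linear. Adding a multiple of the gradient estimate repairs this.

**Proposition 4.** *There are $\mu,\eta_0>0$ and $c_0\in(0,1]$, depending only on $\rho$, with the following property. Let $z$ and $\Gamma>0$ be any continuous functions on a window, with $|z|\le\rho$ and with oscillations of $z$ and $\ln\Gamma$ at most $\eta_0$. Then, on that window,*
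$$\pm\int w_\pm\sin s\,ds\ge c_0W_\pm,\qquad\int w_\pm\,(\mu z\sin s-\cos2s)\,ds\ge c_0W_\pm.\tag{8}$$

*Proof.* By symmetry, consider the plus sign. The inequalities are linear in $F_+$, and $F_+(x)=\int_0^\infty(x-\xi)_+\,dF'(\xi)$ with $dF'\ge0$. It suffices to treat $F_+(x)=(x-\xi)_+$ with $\xi\ge0$.

For $h>-1$, let $\nu_h$ be the probability measure on the circle proportional to $(h+\sin s)_+\,ds$. Let $\nu_{-1}$ be the unit mass at $\pi/2$. This family is weakly continuous on $[-1,\rho]$. Set
$$S(h)=\int\sin s\,d\nu_h,\qquad B(h)=-\int\cos2s\,d\nu_h.$$
Pairing $s$ with $-s$ shows that $S>0$. Integration by parts gives
$$-\int_0^{2\pi}(h+\sin s)_+\cos2s\,ds=\tfrac23(1-h^2)_+^{3/2}.$$
Since $B(-1)=1$, we have $B\ge0$ everywhere and $B>0$ on $[-1,0]$.

Take $\mu=\frac12\min_{[-1,0]}B$. On the compact set $-1\le h\le m\le\rho$, the function $B(h)+\mu mS(h)$ is positive. Indeed, it is at least $\mu$ when $m\le0$, and at least $\mu mS(h)$ when $m>0$. Choose $c_0$ so that this function and $S$ are both at least $2c_0$ there.

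Suppose that no $\eta_0$ works. Then there are triples $(z_j,\Gamma_j,\xi_j)$ violating (8) whose oscillations tend to zero. A violation requires $w_+\not\equiv0$, so $0\le\xi_j<\max z_j+1$. Along a subsequence, $z_j$ tends uniformly to a constant $m$, and $z_j-\xi_j$ tends to some $h\in[-1,m]$.

The probability measures $w_+\,ds/W_+$ then converge weakly to $\nu_h$. For $h>-1$ their densities converge uniformly, and for $h=-1$ their supports shrink to $\pi/2$. This contradicts the choice of $c_0$. ∎

To use this along solutions, we correct the logarithm of the gain by a function of position, in the spirit of the Lyapunov function of [1]:
$$V=\ln\Gamma+\frac{2\mu\omega_l}{k}z^2 .$$

**Proposition 5.** *Under the hypotheses of Theorem 2, there is $\eta\in(0,\frac18]$, depending only on $R$, with the following property. Let $\tau\ge\tau_1$. Suppose that on $[\tau-4\pi,\tau]$ we have $|z|\le\rho$, and that $z$ and $\ln\Gamma$ oscillate by at most $\eta$ there. Then*
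$$\Gamma\,(d+|b|)\le CW(\tau)\quad\text{on }I_\tau,\tag{9}$$
$$Q(\tau)\ge\tfrac{c_0}2W_+(\tau)-2W_-(\tau),\tag{10}$$
$$V(\tau)-V(\tau-2\pi)\le\omega_l\varepsilon\,\big(2\pi-4c_0W(\tau)\big).\tag{11}$$

*Proof.* Lemma 7 with $m=z(\tau)$ gives (9). It also shows that $\Gamma b$ oscillates by at most $C\eta W(\tau)$ on $I_\tau$. The weights $\sin s$ and $\mu z\sin s-\cos2s$ are bounded, and their integrals over $I_\tau$ are $O(\eta)$. The integral of $\Gamma b$ against either weight is therefore at most $C\eta W(\tau)$ in magnitude. These constants depend only on $R$.

Choose $\eta\le\min\{\eta_0,\frac18\}$ with $C\eta\le c_0/2$. Then (10) follows from (8) and $\int w_-\sin s\,ds\ge-W_-$. Inequality (11) follows from (8) and the identity
$$V'=\omega_l\varepsilon\big(1-8v\,(\mu z\sin\tau-\cos2\tau)\big).\qquad∎$$

The next estimate takes the place of a Lipschitz bound on the map. A steep part of the map is met only near a peak of the dither, where the feedback pushes away from it. Its total effect is then limited by the distance that $z$ can be pushed.

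**Proposition 6.** *Let $\tau_0\le s_0\le s_1\le s_0+2\pi$ and $\alpha\le\beta$. Suppose that a solution of (4) satisfies $\Gamma\le\gamma$ and $\beta-\frac14\le z\le\alpha+\frac14$ on $[s_0,s_1]$. Put*
$$K=\gamma\big(|b(s_0)|+A_+(\alpha)+A_-(\beta)\big),\qquad\delta=\operatorname{dist}(z,[\alpha,\beta]).$$
*Then*
$$\int_{s_0}^{s_1}w\,ds\le24K+\frac{3(\beta-\alpha)+\delta(s_0)-\delta(s_1)}{k\varepsilon}.\tag{12}$$

*Proof.* Define
$$u_+=w_+\mathbf 1_{\{\sin s>1/2,\ z>\alpha\}},\qquad u_-=w_-\mathbf 1_{\{\sin s<-1/2,\ z<\beta\}},$$
and let $u=u_++u_-$ and $f=w-u+\Gamma|b|$. Then $w\le u+f$ and $|v-u|\le f$.

Where the first indicator vanishes, either $x\le\alpha+\sin s$ or $x\le\alpha+\frac34$. Hence
$$w_+-u_+\le\gamma\big(F_+(\alpha+\sin s)+F_+(\alpha+\tfrac34)\big).$$
The arc $\{\sin s\ge\frac34\}$ has length greater than one, so $F_+(\alpha+\frac34)\le A_+(\alpha)$. Together with the symmetric estimate, this gives $\int f\le(1+2\pi)K\le8K$.

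Let $z_c$ be the projection of $z$ onto $[\alpha,\beta]$. Let $\chi$ be the sign of $\sin s$ where $|\sin s|>\frac12$, and zero elsewhere. We claim that, almost everywhere,
$$k\varepsilon u\le2k\varepsilon f-\delta'-\chi z_c'.\tag{13}$$
Where $z>\beta$, we have $u=u_+$, $z_c'=0$ and $\delta'=z'\le-k\varepsilon u+2k\varepsilon f$. The case $z<\alpha$ is symmetric. At almost every time with $z\in[\alpha,\beta]$, we have $\delta'=0$ and $z_c'=z'$, while (4) gives $-\chi z'\ge k\varepsilon u-2k\varepsilon f$. This proves (13).

The set $\{\chi\ne0\}$ meets $[s_0,s_1]$ in at most three intervals. On each, $\chi$ is constant and the net change of $z_c$ is at most $\beta-\alpha$. Integrating (13) and using $w\le u+f$ proves (12). ∎

### B. Uniform NESC Practical Stability

*Proof of Theorem 2.* We take $\varepsilon$ small finitely many times, always in terms of $(k,\omega_l,R)$ only.

Let $T$ be the supremum of the times up to which the solution exists, $|z|\le\rho$, and both $z$ and $\ln\Gamma$ oscillate by at most $\eta$ on every interval of length at most $4\pi$. Then $T>\tau_0$, and Proposition 5 applies on $[\tau_1,T)$. We will show that these conditions hold with a margin.

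By (4), on any interval of length at most $2\pi$ after $\tau_0$,
$$\int(w+\Gamma|b|)\,ds\le C\quad\Longrightarrow\quad\int\big(|z'|+|(\ln\Gamma)'|\big)\,ds\le C\varepsilon.\tag{14}$$

**Step 1: The first period.** By (5) and Lemma 7, $\hat\Gamma_0A(z_0)\le2\pi R$ and $|b(\tau_0)|\le RA(z_0)$. Apply Proposition 6 with $\alpha=\beta=z_0$ and $\gamma=e^\eta\hat\Gamma_0$. It gives $\int_{\tau_0}^sw\le C$ for $s<\min\{T,\tau_1\}$.

By (14), $T>\tau_1$ for small $\varepsilon$. Thus $W(\tau_1)\le K_1$ for a constant $K_1$, which we enlarge so that $K_1\ge\pi/(2c_0)$.

This choice has the following consequence for $\tau_1\le\sigma\le\tau<T$:
$$W\ge K_1\text{ on }(\sigma,\tau]\quad\Longrightarrow\quad\Gamma\le C\,\Gamma(\sigma)\text{ on }[\sigma-2\pi,\tau].\tag{15}$$
Indeed, (11) gives $V(s)\le V(s-2\pi)$ for $s\in(\sigma,\tau]$. Step backward by periods until reaching $I_\sigma$, and use the boundedness of $V-\ln\Gamma$.

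**Step 2: $W_+$ and $W_-$ cannot both be large.** Fix $\tau\in[\tau_1,T)$, and let $\sigma$ be the last time in $[\tau_1,\tau]$ with $W(\sigma)\le K_1$. Let $[\alpha,\beta]$ be the range of $z$ on $I_\sigma$. By (9) and (14), $\beta-\alpha\le C\varepsilon\le\frac18$. By (15), $\Gamma\le\gamma:=C\Gamma(\sigma)$ on $I_\tau$.

Monotonicity of $F_\pm$ gives $\Gamma(\sigma)(A_+(\alpha)+A_-(\beta))\le e^\eta W(\sigma)$. With (9) and the monotonicity of $|b|$, this yields
$$\gamma\big(|b(s)|+A_+(\alpha)+A_-(\beta)\big)\le C,\qquad s\in I_\tau.\tag{16}$$

Split $I_\tau$ at the first time that $z\in[\alpha,\beta]$. If there is no such time, the first part is the whole window. On the first part, either $z<\alpha$ throughout and $\int w_+\le\gamma A_+(\alpha)$, or $z>\beta$ throughout and $\int w_-\le\gamma A_-(\beta)$.

On the second part, $z$ stays within $\eta\le\frac18$ of $[\alpha,\beta]$. Proposition 6 applies with $\delta(s_0)=0$ and, by (16), gives $\int w\le C$. Hence there is a constant $K_2$ such that
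$$\min\{W_+,W_-\}\le K_2\quad\text{on }[\tau_1,T).\tag{17}$$

**Step 3: Neither can be large.** Let $K_3=\max\{K_1,4K_2/c_0\}$, and suppose that $W_+(\tau)>K_3$. Let $\sigma$ be the last time in $[\tau_1,\tau]$ with $W_+(\sigma)\le K_3$.

On $(\sigma,\tau]$, (17) forces $W_-\le K_2$. Then $Q\ge0$ by (10), so $x(s)\le x(s-2\pi)$ by (7). The function $Y(s)=\int_{I_s}F_+(x)$ therefore satisfies
$$Y'(s)=F_+(x(s))-F_+(x(s-2\pi))\le0 .$$
Using (15), we obtain
$$W_+(\tau)\le C\Gamma(\sigma)Y(\tau)\le C\Gamma(\sigma)Y(\sigma)\le CW_+(\sigma)\le CK_3.$$
The same bound holds for $W_-$ by symmetry. Together with (9), this gives
$$W\le C\ \text{ on }[\tau_1,T),\qquad\Gamma\le C/d\ \text{ on }[\tau_0,T).\tag{18}$$
By (9) and (14), $z$ and $\ln\Gamma$ vary by at most $C\varepsilon$ on every interval of length $4\pi$ before $T$.

**Step 4: Drift toward $z_*$.** Let $\tau\in[\tau_1,T)$, and suppose that $E:=z(\tau)-z_*\ge K_4\varepsilon$, where $K_4$ is a large constant to be fixed. Put $m=\min_{I_\tau}z$. For large $K_4$, we have $m-z_*\ge E/2$.

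For $s\in I_\tau$, the mean value theorem gives $\zeta\in[m,z(s)]$ with
$$[F(x)-F(m+\sin s)]\sin s=(z-m)F'(\zeta+\sin s)\sin s .$$
By convexity and Lemma 7,
$$F'(\zeta+\sin s)\sin s\ge F'(\zeta)\sin s\ge-4A(m).$$
On $I_\tau$, we also have $0\le z-m\le C\varepsilon$ and $\Gamma=\Gamma(\tau)(1+O(\varepsilon))$. By Lemma 7, $\Gamma b$ oscillates there by at most $C\varepsilon\Gamma(\tau)A(m)$. Combining these facts gives
$$Q(\tau)\ge\Gamma(\tau)\big(g(m)-C\varepsilon A(m)\big).$$

Proposition 4 with constant states gives $c_0A(m)\le g_+(m)+g_-(m)\le2g_+(m)$. Since $E\le\rho+1$, Lemma 8 then gives $g(m)\ge cEA(m)$. Fixing $K_4$ large enough, we get
$$Q(\tau)\ge cE\,\Gamma(\tau)A(m)\ge cE\,W_-(\tau),$$
where the last step uses $z\ge m$ and the monotonicity of $F_-$. By (10), $W\le C(Q+W_-)\le CQ/E$. It now follows from (7) and symmetry that
$$|z(\tau)-z_*|\ge K_4\varepsilon\quad\Longrightarrow\quad\frac{z(\tau-2\pi)-z_*}{z(\tau)-z_*}\ge1+c\,\varepsilon W(\tau).\tag{19}$$

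Thus $z(\tau)$ either is within $K_4\varepsilon$ of $z_*$ or lies between $z_*$ and $z(\tau-2\pi)$. Since $|z_*|<1\le R$, induction gives $|z|\le R+C\varepsilon$ on $[\tau_0,T)$.

All the conditions defining $T$ now hold with a margin. If $T$ were finite, $z$ and $\ln\Gamma$ would have finite limits at $T$, and the conditions would persist beyond it. Hence $T=\infty$.

The upper bound on $\hat\Gamma$ is (18). Along the solution $F(x)+b$ is bounded, so $\Gamma'>0$ whenever $\Gamma$ is sufficiently small. Therefore $\inf\Gamma>0$.

**Step 5: The rate.** For $\tau=\omega t\ge\tau_0$, put
$$n=\Big\lfloor\frac{\tau-\tau_0}{2\pi}\Big\rfloor,\qquad\Sigma=\varepsilon\sum_{j=0}^{n-1}W(\tau-2\pi j).$$
By (4) and (9), for $s\ge\tau_1$,
$$\ln\Gamma(s)-\ln\Gamma(s-2\pi)\ge\omega_l\varepsilon\,(2\pi-CW(s)).$$
Summing over the $n$ windows and using (18) gives
$$\ln\frac{C}{\hat\Gamma_0d}\ge\omega_l\,(t-t_0-2\pi\varepsilon-C\Sigma).$$
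Since $\Sigma\ge0$, it follows that $\Sigma\ge c(t-t_0-T_0)_+-C$.

If $|z(\tau)-z_*|<K_4\varepsilon$, then (6) holds. Otherwise, (19) applies successively at $\tau,\tau-2\pi,\dots,\tau-2\pi(n-1)$. As $\varepsilon W\le1$, it yields
$$|z(\tau)-z_*|\le\big(|z_0-z_*|+C\varepsilon\big)e^{-c\Sigma},$$
which proves (6). ∎

## VII. Conclusions

On strictly convex scalar maps, the dither frequency depends on the map much less than averaging suggests. The periodic solution of the GESC never loses uniqueness or stability, although it may fail to exist when the dither is slow. For the NESC, once the output offset is bounded relative to the depth or is subtracted, one frequency gives convergence on every map, with a common rate and residual. The constants of Theorem 2 rest on a compactness argument in Proposition 4 and have not been computed. Measurement noise and multivariable maps are not covered.

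## Appendix I: Limits of Uniformity

*Proof of Proposition 3.* Let $h=k\varepsilon/12$ and $\gamma>\limsup\Gamma$. For large $\omega$, independently of $p$, we have $h\le\frac18$, and Theorem 2 gives $|z|\le\frac18$ eventually.

Apply Proposition 6 with $[\alpha,\beta]=[-h,h]$. Here $b=0$ and $A_\pm(\mp h)\le\pi(1-h)^p$, so for large $\tau$,
$$W(\tau)\le48\pi\gamma e^{-hp}+\frac12+\frac{\delta(\tau-2\pi)-\delta(\tau)}{k\varepsilon}.$$
Over each window, the increment of $\ln\Gamma$ is at least $\omega_l\varepsilon(2\pi-8W)$. Since $\Gamma$ is bounded above, the means of $W$ over consecutive windows have lower limit at least $\pi/4$. The $\delta$ terms telescope, and therefore
$$\gamma\ge\frac{\pi/4-1/2}{48\pi}\,e^{hp}>10^{-3}e^{hp}.\qquad∎$$

*The warm-up is needed.* In the same example, take $R=\hat\theta_0=3$ and $\hat\Gamma_0=4^{-p}$. Then $\Delta=2^{-p}$ and $T_0=p\ln8/\omega_l$. By (11), $\hat\Gamma\le C\hat\Gamma_0e^{\omega_l(t-t_0)}$. While $\hat\theta\in[1,2]$, its speed is thus at most $C(3/4)^pe^{\omega_l(t-t_0)}$. Reaching $\hat\theta=1$ takes at least $p\ln(4/3)/\omega_l-C$, which is a fixed fraction of $T_0$ for large $p$.

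*The standard NESC needs a bound on the offset.* With $\kappa=\omega_l/\omega$, the variable $P=1/\Gamma$ obeys
$$P'=-\kappa P-8\kappa\,(F(x)+b)\cos2\tau .$$
The steady response to the constant $b$ is a sinusoid of amplitude $8\kappa|b|/\sqrt{4+\kappa^2}$. The response to $F(x)$ is at most $8\sup F(x)$ in magnitude. Since $P$ must remain positive, a solution can exist for all time with $|z|\le\rho$ only if
$$\frac{\kappa|b|}{\sqrt{4+\kappa^2}}\le\max_{|x|\le\rho+1}F(x).$$
For any fixed $\omega$ and $\rho$, adding a large constant to $J$ violates this condition.

## Appendix II: Convexity Lemmas

**Lemma 7.** *For $m\in\mathbb R$, let $q(m)=\max\{F(m-\frac12),F(m+\frac12)\}$.*

1. *We have $q(m)\ge d$ and $q(m)\ge F(m)$. Also, $|F'|\le4q(m)$ on $[m-\frac14,m+\frac14]$.*
2. *If $|z-m|\le\frac14$ on a window, the integral of $F(x)$ over it is at least $q(m)$. In particular, $A(m)\ge q(m)$.*
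3. *Under the hypotheses of Theorem 2, $|b(\tau_0)|\le Rq(z_0)$. If $\tau\ge\tau_1$ and $|z-m|\le r\le\frac14$ on $[\tau-4\pi,\tau]$, then on $I_\tau$ we have $|b|\le Rq(m)$, and $b$ oscillates by at most $2rq(m)$.*

*Proof.* 1) If $q(m)<d$, the interval $\{F\le d\}$ would have length greater than one. The other claims follow from convexity and $F\ge0$, by comparing $F'$ with the slopes of chords ending at $m\pm\frac12$.

2) Suppose that the maximum is attained at $m+\frac12$; the other case is symmetric. Then $F\ge q(m)$ on $[m+\frac12,\infty)$. The input $x$ lies there whenever $\sin s\ge\frac34$, which holds for a time greater than one.

3) For the standard NESC, $b$ is constant and $|b|\le Rd\le Rq$. For the baseline-corrected NESC, $-b$ is the running minimum of $F(x)$, so $|b(\tau_0)|\le F(z_0)$.

During $I_{\tau-2\pi}$, the input sweeps $[m-1+r,m+1-r]$. Hence $|b|\le F(m)$ on $I_\tau$. Any value $x_0$ taken on $I_\tau$ satisfies $|x_0-m|\le1+r$, so $x_1=(1-2r)x_0+2rm$ lies in the interval already swept. By convexity,
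$$F(x_0)\ge F(x_1)-2rF(m)\ge|b(\tau-2\pi)|-2rq(m).$$
The running minimum therefore drops by at most $2rq(m)$ on $I_\tau$. ∎

**Lemma 8.** *The function $g$ has a unique zero $z_*$, which lies in $(-1,1)$. For $m\ge z_*$,*
$$g(m)\ge\big(1-e^{-(m-z_*)}\big)g_+(m).$$

*Proof.* Integration by parts gives
$$g_\pm(m)=\int_0^{2\pi}|F_\pm'(m+\sin s)|\cos^2s\,ds.$$
Thus $g_+$ is nondecreasing and positive exactly for $m>-1$, while $g_-$ is nonincreasing and positive exactly for $m<1$. So $g$ has a zero, and all its zeros lie in $(-1,1)$.

Let $m\le0$. Both $F_+(m+\sin s)$ and $F_+'(m+\sin s)$ vanish where $\sin s\le0$. Elsewhere, convexity and $F_+(m)=0$ give $F_+(m+\sin s)\le F_+'(m+\sin s)$. Multiplying by $\sin s$ and integrating gives $g_+'(m)\ge g_+(m)$. By symmetry, $g_-'(m)\le-g_-(m)$ for $m\ge0$.

It follows that $(g_-/g_+)'\le-g_-/g_+$ on $(-1,\infty)$. The ratio therefore equals one at a single point $z_*$, and it is at most $e^{-(m-z_*)}$ for $m\ge z_*$. ∎
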